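# Optimal separation and exact power in semiparametric two-sample testing for random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of testing whether two random dot product graphs on the same $n$ vertices have equal latent positions. Tang, Athreya, Sussman, Lyzinski and Priebe gave a test that is consistent when the Procrustes distance between the latent positions diverges. We show that, when different vertex pairs are independent, the detectable distance is $(\rho/\delta)^{1/4}$, which tends to zero. Here $\rho$ is the largest edge probability and $\delta$ is the largest expected degree. Our test has its nominal level for every $n$. It needs neither incoherence nor distinct eigenvalues, and $\delta$ may diverge arbitrarily slowly. When $\rho$ is bounded away from one, the rate is optimal at each individual latent position matrix. For independent graphs with comparable edge probabilities, we also determine the exact asymptotic minimax power and attain it. We conclude by showing that no test detects a vanishing distance under arbitrary dependence between the graphs.

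*Keywords:* random dot product graph, two-sample hypothesis testing, local minimax separation, sharp asymptotics

## 1 Introduction

Two networks are often recorded on one set of vertices, as with repeated scans of a brain or successive snapshots of a social network. A basic question is whether they differ by more than chance. Tang et al. (2017) posed this question for random dot product graphs, where it becomes a test of equality, up to rotation, of two $n\times d$ matrices $X$ and $Y$. Their main result, Theorem 3.1, compares the spectral embeddings of the two graphs. It assumes that the nonzero eigenvalues and the gaps between them are of the order of the maximum expected degree $\delta$, and that $\delta>(\log n)^{2+\epsilon}$. It gives a test that has level $\alpha$ for large $n$ and is consistent when the Procrustes distance between $X$ and $Y$ tends to infinity.

That condition asks the distance to exceed the error of estimating $X$. A test can do better, since it need only overcome the fluctuations of this error. The difficulty is to remove the mean of the error accurately enough in graphs that are sparse or have very unequal degrees.

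Our contributions are as follows. Write $\rho$ for the largest entry of $XX^\top$.

1. We give a polynomial-time test, with level $\alpha$ for every $n$, that is consistent once the distance is of larger order than $(\rho/\delta)^{1/4}$ (Theorem 3.1 and Corollary 3.2). We assume only that $\delta\to\infty$ and that the $d$th eigenvalue is of order $\delta$.
2. We prove a matching lower bound at every such $X$ with $\rho$ bounded away from one, even for tests that know $X$ (Theorem 3.3).
3. For independent graphs whose edge probabilities have a common order, we find the limiting minimax power, including its constant, and attain it whenever the degrees diverge (Theorem 3.4).

The first result allows the two graphs to be dependent on each vertex pair, but requires independence across pairs. Tang et al. allow any dependence. We show in Theorem 4.1 that some restriction is necessary for detecting a vanishing distance.

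### 1.1 Related Work

Ghoshdastidar et al. (2020) study minimax testing of general edge probability matrices $P$ and $Q$. Jin et al. (2024) give a test for degree-corrected mixed-membership models that is consistent when $\|P-Q\|^2/(\|P\|+\|Q\|)\to\infty$. Both papers permit weak eigenvalues. In our setting their guarantees for a single pair of graphs require a Procrustes distance of at least constant order.

The closest work is Brahma, Agterberg and Chen (2026), who test equality of the column spaces of $P$ and $Q$; see also Li and Li (2018). They treat independent graphs with incoherent eigenvectors and edge probabilities of a common order $\theta$. For fixed rank and $n\theta\gg\sqrt n$, they attain the minimax rate $n^{-3/2}\theta^{-1}$ in squared projection distance. This corresponds to $n^{-1/4}$ on our scale. Gangrade et al. (2018) detect $n^{1/2+\epsilon}$ changed labels in a sparse two-block model. The exponent $1/4$ is therefore already visible in homogeneous models, for null hypotheses different from ours. To our knowledge, the rate at an arbitrary $X$, the exact minimax power, and the lower bound under dependence are new.

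We use several existing ideas. Learning a projection from held-out edges appears in Gangrade et al. (2018) and MacDonald, Levina and Zhu (2024). Deleting the diagonal of a quadratic statistic follows Chen and Qin (2010), and conditioning on discordant pairs goes back to McNemar (1947). Our information weights are those of the one-step estimator of Xie and Xu (2023). Degree trimming is due to Feige and Ofek (2005), and our analysis of it builds on Le, Levina and Vershynin (2017). The lower bounds in Section 3 use the second-moment method of Ingster and Suslina (2003).

## 2 Setting

### 2.1 Random Dot Product Graphs

We write $A\sim\mathrm{Bernoulli}(P)$ if $A$ is symmetric with zero diagonal and the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $P_{ij}$. The dimension $d$ is fixed and known.

**Definition 1.** Let $X\in\mathbb R^{n\times d}$ have rank $d$ and rows $X_i$, and suppose that $P=XX^\top$ has entries in $[0,1]$. We write $A\sim\mathrm{RDPG}(X)$ if $A\sim\mathrm{Bernoulli}(P)$.

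Let $\|\cdot\|$ denote the spectral or Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, and $\lambda_d$ the $d$th largest eigenvalue. Define
$$
\delta(X)=\max_i\sum_jP_{ij},\qquad \rho(X)=\max_{i,j}P_{ij}=\max_i\|X_i\|^2,\qquad r(X)=\Big(\frac{\rho(X)}{\delta(X)}\Big)^{1/4}.
$$
Then $n^{-1/4}\le r(X)\le\delta(X)^{-1/4}$. For $\gamma\in(0,1/2]$, let
$$
\mathcal X(\gamma)=\{X:\lambda_d(XX^\top)\ge\gamma\,\delta(X)\}.
$$
A sequence satisfying Assumption 1 of Tang et al. (2017) eventually lies in some $\mathcal X(\gamma)$. Throughout, $c$ and $C$ are positive constants that depend only on $d$ and the fixed parameters of the class under discussion.

### 2.2 Hypothesis Testing

We observe $A\sim\mathrm{RDPG}(X)$ and $B\sim\mathrm{RDPG}(Y)$. Put $P=XX^\top$, $Q=YY^\top$, $\Delta=P-Q$, and
$$
\operatorname{dist}(X,Y)=\min_{W\in\mathcal O(d)}\|X-YW\|_F .
$$
We test $H_0:\operatorname{dist}(X,Y)=0$, which is equivalent to $P=Q$. Tests may be randomized. The following assumption is in force except in Section 4.

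**Assumption 1.** The vectors $(A_{ij},B_{ij})$, $i<j$, are independent.

The dependence within each vector is arbitrary and unknown.

Our tests divide the vertex pairs at random into *pilot pairs* and *test pairs*. Let $D$ equal $A-B$ on the test pairs and zero elsewhere. By *the pilot* we mean the division, the observations on the pilot pairs, and any auxiliary randomness used to process them. On a test pair,
$$
\mathbb P(D_{ij}=1)-\mathbb P(D_{ij}=-1)=\Delta_{ij}. \tag{2.1}
$$
Hence under $H_0$, given the pilot and all $|D_{ij}|$, the signs of the nonzero $D_{ij}$, $i<j$, are independent and uniform.

### 2.3 Trimmed adjacency matrices

For a graph $G$, let $G^{(k)}$ be obtained by deleting all edges at vertices of degree greater than $k$. The bounds of Le, Levina and Vershynin (2017) for trimmed graphs involve $n$ times the largest edge probability, which in our setting can be arbitrarily larger than $\delta$. Low rank allows us to remove this dependence.

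**Theorem 2.1.** *Let $R\in[0,1]^{n\times n}$ be positive semidefinite, with rank at most $2d$ and row sums at most $\delta$. Let $G\sim\mathrm{Bernoulli}(R)$. There is $C=C(d)$ such that, with probability at least $1-C\delta^{-4/5}$,*
$$
\|G^{(k)}-R\|\le C\delta^{2/5}k^{1/2}\qquad\text{for all }k\ge2\delta .
$$

We have not optimized the exponents. We need only an error of $o(\delta)$, uniformly in $n$.

## 3 Main results

### 3.1 General case

The first procedure takes only $d$ and $\alpha$ as inputs.

**Algorithm 1.**

1. Make each pair a pilot pair independently with probability $1/2$. On a pilot pair let $G_{ij}$ be $A_{ij}$ or $B_{ij}$ according to a fair coin. Set all other entries of $G$ to zero.
2. Let $K$ be the largest integer $k\ge3$ with $\|G^{(k)}\|\ge k/\log k$. If there is none, let $K=3$.
3. Keep the $2d$ terms of the spectral decomposition of $G^{(K)}$ whose eigenvalues have largest modulus, and then set the diagonal to zero. Call the result $M$.
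4. Reject if $T>\sqrt{V/\alpha}$, where
$$
T=\operatorname{tr}(DMD),\qquad V=2\sum_i\sum_{j\ne k}D_{ij}^2D_{ik}^2M_{jk}^2 .
$$

**Theorem 3.1.** *For every $n$ and $\alpha\in(0,1)$, Algorithm 1 rejects with probability at most $\alpha$ under $H_0$. Let $X,Y\in\mathcal X(\gamma)$, and put $\delta=\max\{\delta(X),\delta(Y)\}$ and $\rho=\max\{\rho(X),\rho(Y)\}$. Then, with $C=C(d,\gamma)$,*
$$
\mathbb P(\text{Algorithm 1 does not reject})\le C\Big(\frac{\rho}{\alpha\,\delta\operatorname{dist}(X,Y)^4}+\delta^{-4/5}\Big).
$$

**Corollary 3.2.** *Let $X_n,Y_n\in\mathcal X(\gamma)$ with $\delta(X_n),\delta(Y_n)\to\infty$. If $\operatorname{dist}(X_n,Y_n)/r(X_n)\to\infty$, then the power of Algorithm 1 tends to one.*

In particular, every alternative at a distance bounded away from zero is detected. The next result shows that $r(X)$ is the correct scale at each $X$. We write $\mathbb E_{X,Y}$ for expectation when the graphs are independent.

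**Theorem 3.3.** *There are $c,C>0$, depending only on $d$ and $\gamma$, with the following property. Let $X\in\mathcal X(\gamma)$ satisfy $\delta(X)\ge1$ and $\rho(X)\le1-\gamma$, and let $0<\varepsilon\le c\,r(X)$. For every test $\phi$, which may depend on $X$, there is $Y\in\mathcal X(\gamma/2)$ with $\delta(Y)\ge\delta(X)/2$ and $\operatorname{dist}(X,Y)=\varepsilon$ such that*
$$
\mathbb E_{X,Y}\phi\le\mathbb E_{X,X}\phi+C\varepsilon^2/r(X)^2 .
$$

**Remark.** The ratio $\delta/\rho$ acts as an effective number of vertices. If all edge probabilities are comparable, then $r(X)\asymp n^{-1/4}$ at every density. If the graph consists of a dense community on $m$ vertices and a much larger sparse community with similar degrees, then $r(X)\asymp m^{-1/4}$, however large $n$ is.

### 3.2 Homogeneous case

We now identify the constant. Let $\theta=\theta_n\in[1/n,1]$ satisfy $n\theta\to\infty$. For $\kappa\in(0,1/2)$, let
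$$
\mathcal H_n(\kappa)=\{X:\ \kappa\theta\le P_{ij}\le(1-\kappa)\theta\text{ for all }i,j,\quad \lambda_d(P)\ge\kappa n\theta\}.
$$
For $X$ in this class define
$$
v_{ij}=P_{ij}(1-P_{ij}),\qquad J_i=\sum_{j=1}^n\frac{X_jX_j^\top}{v_{ij}},\qquad \sigma(X)=\Big(8\sum_{i=1}^n\operatorname{tr}J_i^{-2}\Big)^{1/2}.
$$
Apart from the term $j=i$, the matrix $J_i$ is the Fisher information for $X_i$. We have $v_{ij}\in[\kappa^2\theta,\theta]$, so the eigenvalues of $J_i$ lie in $[\kappa n,n/\kappa^2]$ and $\sigma(X)\asymp n^{-1/2}$.

The second procedure uses $\theta$ and $\kappa$, but no other knowledge of the latent positions.

**Algorithm 2.**

1. Make each pair a pilot pair independently with probability $\pi=(n\theta)^{-1/2}$. Let $G$ equal $A$ on the pilot pairs and zero elsewhere.
2. Let $\tilde Z\in\mathbb R^{n\times d}$ be the spectral embedding of $G^{(2\pi n\theta)}/\pi$ formed from the positive parts of its $d$ largest eigenvalues. Project its rows onto the ball of radius $\sqrt\theta$ to obtain $Z$. If $\lambda_d(Z^\top Z)<\kappa n\theta/2$, put $S=q=0$ and go to step 6.
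3. Let $\hat v_{ij}$ be the point of $[\kappa^2\theta,\theta]$ nearest to $Z_i^\top Z_j(1-Z_i^\top Z_j)$. Put
$$
\hat J_i=\sum_jZ_jZ_j^\top/\hat v_{ij},\qquad w_{ij}=\hat J_i^{-1}Z_j/\hat v_{ij}.
$$
4. For $H\in\mathbb R^{n\times d}$ and symmetric $E\in\mathbb R^{n\times n}$, define
$$
\mathcal TH=ZH^\top+HZ^\top,\qquad(\mathcal WE)_i=\sum_jE_{ij}w_{ij},\qquad \mathcal L=\mathcal T^++\mathcal W(\mathrm{Id}-\mathcal T\mathcal T^+).
$$
Here $\mathcal T^+$ is the Moore–Penrose inverse for the Frobenius inner products.
5. For a pair $e=\{i,j\}$, let $U_e$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Put
$$
S=\sum_{e\ne f}D_eD_f\langle\mathcal LU_e,\mathcal LU_f\rangle .
$$
Let $q$ be the $(1-\alpha+\alpha/n)$-quantile of this sum when the $D_e$ are multiplied by independent uniform signs.
6. Reject if $S>q$ or if Algorithm 1, run at level $\alpha/n$, rejects.

The matrix $\mathcal LD$ is a least-squares estimate of $X-Y$ followed by one information-weighted correction. The statistic $S$ is its squared norm with the diagonal terms deleted.

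Let $\Phi$ be the standard normal distribution function and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.4.** *Algorithm 2 has level at most $\alpha$ for every $n$. For independent graphs the following hold.*

*(i) If $X_n,Y_n\in\mathcal H_n(\kappa)$ and $\operatorname{dist}(X_n,Y_n)^2/\sigma(X_n)\to s\in[0,\infty]$, then*
$$
\liminf_{n\to\infty}\mathbb P(\text{Algorithm 2 rejects})\ge\Phi(s-z_\alpha).
$$

*(ii) Let $X_n\in\mathcal H_n(\kappa')$ for some $\kappa'>\kappa$, and let $s\in(0,\infty)$. Let $\phi_n$ be any tests with $\limsup\mathbb E_{X_n,X_n}\phi_n\le\alpha$. For large $n$ there are $X_n^\pm\in\mathcal H_n(\kappa)$, with $\|X_n^\pm-X_n\|_F=O(n^{-1/4})$, such that*
$$
\frac{\operatorname{dist}(X_n^+,X_n^-)^2}{\sigma(X_n^+)}\to s\qquad\text{and}\qquad\limsup_{n\to\infty}\mathbb E_{X_n^+,X_n^-}\phi_n\le\Phi(s-z_\alpha).
$$

**Remark.** Thus $\Phi(s-z_\alpha)$ is the exact asymptotic minimax power against $\operatorname{dist}(X,Y)^2\sim s\,\sigma(X)$. It remains so in a shrinking neighbourhood of any given interior sequence $X_n$, and one test attains it for all such sequences. For example, when $d=1$ and all $P_{ij}=p$, we have $\sigma(X)=(1-p)\sqrt{8/n}$.

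## 4 Arbitrary dependence case

We now drop Assumption 1 and require only that $A$ and $B$ have the stated marginal laws.

**Theorem 4.1.** *There is $c=c(\gamma)>0$ with the following property. Let $n\ge3$, let $X\in\mathcal X(\gamma)$ satisfy $\delta(X)\ge\log n$ and $\rho(X)\le1-\gamma$, and let $0<\varepsilon\le c$. For every test $\phi$ there are*

- *matrices $X^{(0)},X^{(1)},Y^{(1)}\in\mathcal X(\gamma/2)$ within distance $\varepsilon$ of $X$, with $\operatorname{dist}(X^{(1)},Y^{(1)})=\varepsilon$,*
- *a coupling $\mathbb P_0$ of $\mathrm{RDPG}(X^{(0)})$ with itself, and*
- *a coupling $\mathbb P_1$ of $\mathrm{RDPG}(X^{(1)})$ with $\mathrm{RDPG}(Y^{(1)})$,*

*such that $\mathbb E_1\phi\le\mathbb E_0\phi+1/n$.*

A test that is valid under every coupling therefore has essentially no power against some alternatives at a fixed positive distance.

## 5 Discussion

The detectable distance depends on what is assumed about the joint law of the graphs. With no assumption, it is at least a constant. With independence across vertex pairs, it is $(\rho/\delta)^{1/4}$. For independent homogeneous graphs, the limiting minimax power is determined by the vertexwise Fisher information through $\sigma(X)$.

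We have kept $d$ fixed and $\lambda_d$ of the order of $\delta$, as Tang et al. (2017) do. We do not know the sharp constant outside the homogeneous class. Their scaling and diagonal hypotheses are not treated here, since under those null hypotheses $A-B$ no longer has symmetric signs. The constants in Theorem 3.1 are not optimized, and we have not studied the procedures numerically.

## A Additional lemmas and proofs

### Established bounds

We use three standard facts.

- A matrix with absolute row sums at most $a$ and absolute column sums at most $b$ has spectral norm at most $\sqrt{ab}$.
- A sum of independent Bernoulli variables with mean at most $\mu$ is at least $t$ with probability at most $2^{-t}$, provided $t\ge6\mu$.
- With $\|\cdot\|_*$ the nuclear norm, $\operatorname{dist}(X,Y)^2=\|X\|_F^2+\|Y\|_F^2-2\|X^\top Y\|_*$. The minimum is attained at $W=I$ exactly when $X^\top Y$ is symmetric and positive semidefinite.

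Since rotations preserve row norms, we also have
$$
\operatorname{dist}(X,Y)^2\ge\sum_i(\|X_i\|-\|Y_i\|)^2, \tag{A.1}
$$
with equality when each $Y_i$ is a positive multiple of $X_i$.

**Proposition A.1** (Le, Levina and Vershynin, 2017, Theorem 2.6). *Let $E$ be an $m\times m$ matrix of independent Bernoulli variables with means at most $b/m$, where $b\ge1$. With probability at least $1-3/m$,*
$$
E-\mathbb EE=N+F_1+F_2,\qquad\|N\|\le C\sqrt b,
$$
*where $F_1,F_2$ are zero-one matrices with $F_1+F_2\le E$ entrywise. Each row of $F_1$ and each column of $F_2$ has at most $32$ ones.*

We have absorbed into $N$ the means of the two exceptional classes in the cited theorem. With $b=m\max\mathbb EE_{ij}$, each class meets at most $m/b$ columns or rows, so its mean has Frobenius norm at most $\sqrt b$.

**Proposition A.2** (a case of de Jong, 1987, Proposition 3.2). *For each $n$, let $\eta_e$ be independent centered variables, bounded by $2$, with variances $u_e$. Let $\Gamma$ be symmetric with zero diagonal. Put $\tau^2(u)=2\sum\Gamma_{ef}^2u_eu_f$ and*
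$$
\Psi(u)=\sum\Gamma_{ef}^4u_eu_f+\sum\Gamma_{ef}^2\Gamma_{eg}^2u_eu_fu_g+\sum|\Gamma_{ef}\Gamma_{fg}\Gamma_{gh}\Gamma_{he}|u_eu_fu_gu_h ,
$$
*where the sums run over distinct indices. If $\Psi(u)=o(\tau^4(u))$, then $\eta^\top\Gamma\eta/\tau(u)\Rightarrow N(0,1)$.*

### Additional lemmas

The first inequality below is a variant of one in Tu et al. (2016).

**Lemma A.3.** *Let $X,Y\in\mathbb R^{n\times d}$. If all nonzero eigenvalues of $P=XX^\top$ and $Q=YY^\top$ are at least $\lambda$, then*
$$
\lambda\operatorname{dist}(X,Y)^2\le\|\Delta\|_F^2,\qquad\lambda\|\Delta\|_F^2\le\operatorname{tr}\big(\Delta(P+Q)\Delta\big).
$$
*If $X,Y\in\mathcal X(\gamma)$ and $\delta=\max\{\delta(X),\delta(Y)\}$, then both inequalities hold with $\lambda=\gamma^3\delta/(8d)$.*

*Proof.* Take orthonormal eigenbases of $P$ and $Q$, with eigenvalues $a_k$ and $b_l$. Let $o_{kl}$ be the squared inner product of the corresponding eigenvectors. Then
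$$
\|\Delta\|_F^2=\sum_{k,l}(a_k-b_l)^2o_{kl},\qquad\operatorname{tr}\big(\Delta(P+Q)\Delta\big)=\sum_{k,l}(a_k+b_l)(a_k-b_l)^2o_{kl}.
$$
Also $\|X^\top Y\|_*=\|P^{1/2}Q^{1/2}\|_*\ge\operatorname{tr}(P^{1/2}Q^{1/2})$, so
$$
\operatorname{dist}(X,Y)^2\le\sum_{k,l}(\sqrt{a_k}-\sqrt{b_l})^2o_{kl}.
$$
Whenever $a_k\ne b_l$, we have $(\sqrt{a_k}+\sqrt{b_l})^2\ge a_k+b_l\ge\lambda$. This proves the first assertion.

For the second, assume $\delta=\delta(X)$. If $\delta(Y)\ge\gamma\delta/2$, apply the first assertion with $\lambda=\gamma^2\delta/2$. Otherwise every $b_l\le\gamma\delta/2$, while $a_1\ge\gamma\delta$. The terms with $k=1$ then give $\|\Delta\|_F^2\ge\gamma^2\delta^2/4$ and $\operatorname{tr}(\Delta(P+Q)\Delta)\ge\gamma^3\delta^3/4$. The claim follows because $\operatorname{dist}(X,Y)^2\le2d\delta$ and $\|\Delta\|_F^2\le2d\delta^2$. ∎

**Lemma A.4.** *Let $X\in\mathcal X(\gamma)$, $\rho=\rho(X)$, $\delta=\delta(X)$, and $\mathcal C(X)=\{j:\|X_j\|^2\ge\gamma^2\rho/4\}$. Then*
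$$
\sum_{j\in\mathcal C(X)}\|X_j\|^2\ge\gamma\delta/2,\qquad\sum_j\|X_j\|^4\ge\gamma^3\rho\delta/8 .
$$

*Proof.* Choose $i$ with $\|X_i\|^2=\rho$. Then $\sum_jP_{ij}^2=X_i^\top X^\top XX_i\ge\gamma\delta\rho$. For $j\notin\mathcal C(X)$ we have $P_{ij}\le\gamma\rho/2$, so these indices contribute at most $\gamma\delta\rho/2$. For the others use $P_{ij}^2\le\rho\|X_j\|^2$. This gives the first bound, which implies the second. ∎

**Lemma A.5.** *Let $\omega,\omega'$ be independent vectors of independent uniform signs. If $\|\Xi\|<1$, then*
$$
\mathbb E\exp(\omega^\top\Xi\omega')\le\exp\Big(\frac{\|\Xi\|_F^2}{2(1-\|\Xi\|^2)}\Big).
$$

*Proof.* Since $\cosh x\le e^{x^2/2}$, replacing first $\omega$ and then $\omega'$ by standard Gaussian vectors cannot decrease the expectation. The Gaussian expectation is $\det(I-\Xi\Xi^\top)^{-1/2}$. Now use $-\log(1-x)\le x/(1-x)$. ∎

**Lemma A.6.** *Let the graphs be independent, with $X_n,Y_n\in\mathcal H_n(\kappa)$, and write $\sigma=\sigma(X_n)$. Suppose that $h=\operatorname{dist}(X_n,Y_n)$ is bounded and $h^2/\sigma\to s\in[0,\infty]$. Then $q/\sigma\to z_\alpha$ in probability. If $s<\infty$, then $S/\sigma\Rightarrow N(s,1)$. If $s=\infty$, then $S/\sigma\to\infty$ in probability.*

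*Proof. Step 1: the pilot.* Apply Theorem 2.1 to $R=\pi P$, whose row sums are at most $\pi n\theta\to\infty$. It gives $\|G^{(2\pi n\theta)}/\pi-P\|=o_P(n\theta)$. By Weyl's inequality and the bound on the ranks, $\|\tilde Z\tilde Z^\top-P\|_F=o_P(n\theta)$. Lemma A.3 then gives $\operatorname{dist}(\tilde Z,X)^2=o_P(n\theta)$. Projecting the rows cannot increase this distance, because $\|X_i\|\le\sqrt\theta$.

By Markov's inequality, the pilot pairs form an $o_P(1)$ fraction of all pairs and carry an $o_P(1)$ fraction of $\|\Delta\|_F^2$. It therefore suffices to work conditionally, along any sequence of pilots for which these three bounds hold with $o$ in place of $o_P$. Along such a sequence, $\lambda_d(Z^\top Z)\ge\kappa n\theta/2$ eventually.

Rotate $X$ so that $\|Z-X\|_F=o(\sqrt{n\theta})$. Then rotate $Y$ so that $H=X-Y$ has Frobenius norm $h$, which makes $X^\top H$ symmetric. These rotations change none of $P$, $Q$ and $\sigma$.

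*Step 2: the linear maps.* We have $\hat J_i\succeq(\kappa n/2)I$. Hence $\|w_{ij}\|\le C/(n\sqrt\theta)$ and $\|\mathcal W\|\le C/\sqrt{n\theta}$.

The map $\mathcal T$ vanishes on $\mathcal N=\{Z\Omega:\Omega^\top=-\Omega\}$. The space $\mathcal N^\perp$ consists of the $H'$ for which $Z^\top H'$ is symmetric. On that space,
$$
\|\mathcal TH'\|_F^2=2\|ZH'^\top\|_F^2+2\operatorname{tr}\big((Z^\top H')^2\big)\ge\kappa n\theta\|H'\|_F^2 .
$$
Thus $\ker\mathcal T=\mathcal N$ and $\|\mathcal T^+\|\le C/\sqrt{n\theta}$.

Since $\sum_jw_{ij}Z_j^\top=I$, we have $\mathcal W\mathcal T=\mathrm{Id}+\mathcal K$, where $(\mathcal KH')_i=\sum_jw_{ij}Z_i^\top H'_j$. Every $d\times d$ block of $\mathcal K$ is $O(1/n)$, so $\|\mathcal K\|_F\le C$. Moreover $\mathcal L=\mathcal W-\mathcal K\mathcal T^+$. It follows that
$$
\|\mathcal L\|\le\frac C{\sqrt{n\theta}},\qquad\|\mathcal L-\mathcal W\|_F\le\frac C{\sqrt{n\theta}},\qquad\max_e\|\mathcal LU_e\|_F\le\frac C{n\sqrt\theta}. \tag{A.2}
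$$
The last bound uses $\mathcal T^+U_e=(\mathcal T^*\mathcal T)^+(2U_eZ)$ and $\|U_eZ\|_F^2\le2\theta$.

*Step 3: the mean.* Write $H=H_0+Z\Omega$ with $H_0\in\mathcal N^\perp$ and $Z\Omega\in\mathcal N$. Since $\langle H,X\Omega\rangle=0$,
$$
\|Z\Omega\|_F^2=\langle H,(Z-X)\Omega\rangle\le h\,\|Z-X\|_F\,\frac{C\|Z\Omega\|_F}{\sqrt{n\theta}}.
$$
Hence $\|H-H_0\|_F=o(h)$. Next,
$$
\Delta=\mathcal TH_0+(X-Z)H^\top+H(X-Z)^\top-HH^\top .
$$
The last three terms have Frobenius norm $o(h\sqrt{n\theta})$, and $\|\Delta\|_F\le Ch\sqrt{n\theta}$.

Let $\Delta'=\mathbb ED$, the restriction of $\Delta$ to the test pairs. We have $\sum_i\Delta_{ii}^2\le4\theta h^2$, so Step 1 gives $\|\Delta-\Delta'\|_F=o(h\sqrt{n\theta})$. Since $\mathcal L\mathcal TH_0=H_0$, the bounds (A.2) yield
$$
\|\mathcal L\Delta'-H\|_F=o(h). \tag{A.3}
$$

Define $\Gamma_{ef}=\langle\mathcal LU_e,\mathcal LU_f\rangle$ and $\Gamma^\circ_{ef}=\langle\mathcal WU_e,\mathcal WU_f\rangle$ for $e\ne f$, with zero diagonals. By (A.2), both $\|\Gamma\|$ and $\|\Gamma-\Gamma^\circ\|_F$ are at most $C/(n\theta)$. Regard $\Delta'$ and $\xi=D-\Delta'$ as vectors indexed by pairs. Then
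$$
S=\Delta'^\top\Gamma\Delta'+2\xi^\top\Gamma\Delta'+\xi^\top(\Gamma-\Gamma^\circ)\xi+\xi^\top\Gamma^\circ\xi .
$$
The first term is $\|\mathcal L\Delta'\|_F^2-\sum_e\Delta_e'^2\|\mathcal LU_e\|_F^2$, which equals $h^2(1+o(1))$ by (A.2) and (A.3). Since $\operatorname{Var}\xi_e\le2\theta$, the second term has variance $O(h^2/n)=O(h^2\sigma^2)$. The third has variance $O(n^{-2})$. Both are centered, and $h\sigma\le\sqrt\sigma(h^2+\sigma)$. Therefore
$$
S=h^2+\xi^\top\Gamma^\circ\xi+o_P(h^2+\sigma). \tag{A.4}
$$

*Step 4: the fluctuation.* We apply Proposition A.2 to $\Gamma^\circ$. Its entries vanish for disjoint pairs. For $e=\{i,j\}$ and $f=\{i,k\}$, the entry is $w_{ij}^\top w_{ik}=O(1/(n^2\theta))$.

Let $u$ be any array on pairs such that
$$
0\le u_{ij}\le2\theta,\qquad n^{-2}\sum_{i\ne j}|u_{ij}-2v_{ij}|=o(\theta). \tag{A.5}
$$
Then
$$
n\tau^2(u)=\frac2{n^3}\sum_{i,j,k\text{ distinct}}\frac{u_{ij}}\theta\,\frac{u_{ik}}\theta\,\big(n^2\theta\,w_{ij}^\top w_{ik}\big)^2 .
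$$
Put $\bar w_{ij}=J_i^{-1}X_j/v_{ij}$. The average of $\|Z_i-X_i\|/\sqrt\theta$ tends to zero. So, in turn, do the averages of
$$
|\hat v_{ij}-v_{ij}|/\theta,\qquad\|\hat J_i-J_i\|/n,\qquad n\sqrt\theta\,\|w_{ij}-\bar w_{ij}\|.
$$
Indeed, after these normalizations all quantities are bounded and all those inverted are bounded below, so each operation is Lipschitz.

We may therefore replace $u$ by $2v$ and $w$ by $\bar w$, and restore the $O(n^2)$ terms with repeated indices, at a cost of $o(1)$. Since $\sum_jv_{ij}\bar w_{ij}\bar w_{ij}^\top=J_i^{-1}$, this gives $n\tau^2(u)=n\sigma^2+o(1)$.

Each pair meets fewer than $2n$ other pairs, so
$$
\Psi(u)\le\frac{C(n^3\theta^2+n^4\theta^3+n^5\theta^4)}{(n^2\theta)^4}=O(n^{-3})=o(\sigma^4).
$$
On a test pair, $\operatorname{Var}D_{ij}$ and $\mathbb E|D_{ij}|$ are both $2v_{ij}+O(|\Delta_{ij}|)$. Also $n^{-2}\sum|\Delta_{ij}|\le\|\Delta\|_F/n=o(\theta)$, and the pilot pairs are a vanishing fraction. Hence both arrays satisfy (A.5). Using the first, we obtain $\xi^\top\Gamma^\circ\xi/\sigma\Rightarrow N(0,1)$. With (A.4), this proves the claims about $S$.

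*Step 5: the critical value.* Let $\eta_e=\omega_eD_e$, where the $\omega_e$ are independent uniform signs. Then $\eta^\top(\Gamma-\Gamma^\circ)\eta$ has second moment $O(n^{-2})=o(\sigma^2)$. Given $D$, the variances of the $\eta_e$ are $|D_e|$. By independence and Step 4,
$$
\mathbb E\tau^2(|D|)=\tau^2(\mathbb E|D|)\sim\sigma^2,\qquad\mathbb E\Psi(|D|)=\Psi(\mathbb E|D|)=O(n^{-3}).
$$
Only terms of $\tau^2(|D|)$ that share an index are correlated, so $\operatorname{Var}\tau^2(|D|)\le C\Psi(\mathbb E|D|)$. Thus $\tau(|D|)/\sigma\to1$ and $\Psi(|D|)/\sigma^4\to0$ in probability.

Apply Proposition A.2 along almost surely convergent subsequences. It shows that the conditional law of $\eta^\top\Gamma\eta/\sigma$ converges in probability to $N(0,1)$. Hence $q/\sigma\to z_\alpha$ in probability. ∎

### Proofs of main results

**Proof of Theorem 2.1.** We may assume that $\delta$ exceeds a large constant. Order the vertices so that $R_{11}\ge R_{22}\ge\cdots$. Since $\operatorname{tr}R\le2d\delta$,
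$$
R_{ij}\le\sqrt{R_{ii}R_{jj}}\le2d\delta/\sqrt{ij}.
$$
Let $L=\lceil\delta^{2/5}\rceil$ and $\mathcal V_a=\{i:L^a\le i<L^{a+1}\}$ for $a\ge0$. Call a pair $i<j$, with $i\in\mathcal V_a$, *near* if $j\in\mathcal V_a\cup\mathcal V_{a+1}$. Call it *far* otherwise.

*Near pairs.* For each $a$, place the entries $G_{ij}$ of the near pairs with $i\in\mathcal V_a$ in a square matrix of order $L^{a+2}$, padded with zeros. Apply Proposition A.1 with $b=2d\delta L^2$. The total failure probability is at most $\sum_a3L^{-a-2}\le6\delta^{-4/5}$.

Each resulting matrix $N_a$ has norm at most $C\delta^{9/10}$ and is supported on $(\mathcal V_a\cup\mathcal V_{a+1})^2$. The matrices with even $a$ occupy disjoint diagonal blocks, as do those with odd $a$. Hence $\|\sum_aN_a\|\le C\delta^{9/10}$. Each vertex lies in at most two blocks, so the edges in the matrices $F_1,F_2$ can be oriented with all out-degrees at most $128$.

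*Far pairs.* Here $i<j/L$. The matrix of means on these pairs has row sums at most $\delta$ and column sums at most
$$
\sum_{i<j/L}\frac{2d\delta}{\sqrt{ij}}\le\mu:=4d\delta^{4/5}.
$$
Its norm is therefore at most $C\delta^{9/10}$.

Say that a far edge of $G$ is *owned* by its larger endpoint. Put $t=\lceil6\mu\rceil$, and call a vertex *heavy* if it owns more than $t+2$ edges. We claim that with high probability the edges owned by heavy vertices form a forest.

Consider a possible cycle of $\ell$ such edges. It has at least $\ell/2$ distinct owners, and each must own at least $t$ edges outside the cycle. These events involve disjoint sets of pairs. They are thus independent of each other and of the edges of the cycle, and each has probability at most $2^{-t}$. The expected number of cycles is at most
$$
\sum_{\ell\ge3}\operatorname{tr}(R^\ell)\,2^{-t\ell/2}\le2d\sum_{\ell\ge3}(\delta2^{-t/2})^\ell\le C\delta^{-4/5},
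$$
which proves the claim. Orient the forest with out-degrees at most one, and orient every other far edge away from its owner.

*Trimming.* We have shown that, with probability at least $1-C\delta^{-4/5}$,
$$
G-R=N+F+F^\top,\qquad\|N\|\le C\delta^{9/10}.
$$
Here $F$ is a zero-one matrix with $F+F^\top\le G$ and row sums at most $C\delta^{4/5}$. The diagonal of $R$ has been absorbed into $N$.

Let $\Pi$ be the coordinate projection onto the vertices of degree at most $k$, so that $G^{(k)}=\Pi G\Pi$. The column sums of $\Pi F\Pi$ are at most $k$. Hence $\|\Pi F\Pi\|\le C\delta^{2/5}k^{1/2}$.

By Chebyshev's inequality, each degree exceeds $2\delta$ with probability at most $1/\delta$. The sum of $R_{ii}$ over such vertices thus has mean at most $2d$, and is at most $\delta^{4/5}$ with probability at least $1-2d\delta^{-4/5}$. On that event, for all $k\ge2\delta$,
$$
\|\Pi R\Pi-R\|\le2\|R^{1/2}\|\,\|(I-\Pi)R^{1/2}\|_F\le2\delta^{9/10}.
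$$
Adding these bounds proves the theorem. ∎

**Proof of Theorem 3.1.** Under $H_0$, condition on the pilot and all $|D_{ij}|$. By (2.1), $T$ has mean zero and variance $V$. Chebyshev's inequality gives the level.

For the power we may assume that $\delta$ exceeds a large constant. Put $R=(P+Q)/4$. Then $G\sim\mathrm{Bernoulli}(R)$ and $\gamma\delta/4\le\|R\|\le\delta$.

On the event of Theorem 2.1, the integer $k=\lceil2\delta\rceil$ satisfies the condition in step 2. No $k>\delta^{11/10}$ does, since for such $k$ we have $\delta+C\delta^{2/5}k^{1/2}<k/\log k$. Hence $2\delta\le K\le\delta^{11/10}$ and $\|G^{(K)}-R\|\le C\delta^{19/20}$. Truncating the rank at most doubles this error. Deleting the diagonal at most doubles it again and adds $\max_iR_{ii}\le1$. Thus
$$
\|M-R\|\le C\delta^{19/20},\qquad\|M\|_F\le C\delta. \tag{A.6}
$$

Let $\Delta'$ be the restriction of $\Delta$ to the test pairs. Within each row of $\Delta'-\Delta/2$, the off-diagonal entries are independent and centered, and the diagonal entry is deterministic. Therefore
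$$
\mathbb E\|(\Delta'-\Delta/2)R^{1/2}\|_F^2=\tfrac14\sum_{i,j}\Delta_{ij}^2R_{jj}\le\|\Delta\|_F^2 .
$$
Lemma A.3 gives $\|\Delta R^{1/2}\|_F^2\ge c\delta\|\Delta\|_F^2$. By Markov's inequality, the same bound holds for $\Delta'R^{1/2}$, with a smaller $c$, outside an event of probability $C/\delta$. Together with (A.6) and $\|\Delta'\|_F\le\|\Delta\|_F$, this shows that
$$
m:=\operatorname{tr}(\Delta'M\Delta')\ge c\delta\|\Delta\|_F^2. \tag{A.7}
$$

Condition on a pilot satisfying (A.6) and (A.7). Such pilots have total probability at least $1-C\delta^{-4/5}$. With $\xi=D-\Delta'$,
$$
T=m+2\operatorname{tr}(\xi M\Delta')+\operatorname{tr}(\xi M\xi).
$$
Both random terms are centered, the last because $M$ has zero diagonal. We have $\mathbb ED_{ij}^2\le4R_{ij}\le2\rho$. So the linear term has variance at most
$$
C\rho\|M\Delta'\|_F^2\le C\rho\delta^2\|\Delta\|_F^2 .
$$
The products $\xi_{ij}\xi_{ik}$ for different $(i,\{j,k\})$ with $j\ne k$ are uncorrelated. Hence both the variance of the quadratic term and $\mathbb EV$ are at most
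$$
32\sum_{j,k}M_{jk}^2\sum_iR_{ij}R_{ik}\le C\rho\delta\|M\|_F^2\le C\rho\delta^3 .
$$

If the test does not reject, then $T\le m/2$ or $V\ge\alpha m^2/4$. Write $\varepsilon=\operatorname{dist}(X,Y)$. By the inequalities of Chebyshev and Markov, followed by Lemma A.3, this has probability at most
$$
C\Big(\frac\rho{\|\Delta\|_F^2}+\frac{\rho\delta}{\alpha\|\Delta\|_F^4}\Big)\le\frac{C\rho}\delta\Big(\frac1{\varepsilon^2}+\frac1{\alpha\varepsilon^4}\Big).
$$
Since $2\varepsilon^{-2}\le1+\varepsilon^{-4}$ and $\rho\le1$, the theorem follows. ∎

**Proof of Corollary 3.2.** If $\rho(Y)\le16\rho(X)/\gamma^2$, the ratio $\rho/\delta$ in Theorem 3.1 is at most $Cr(X)^4$. Otherwise $\|X_j\|\le\|Y_j\|/2$ for all $j\in\mathcal C(Y)$. Then (A.1) and Lemma A.4 give $\operatorname{dist}(X,Y)^2\ge\gamma\delta(Y)/8$. In both cases the bound in Theorem 3.1 tends to zero. ∎

**Proof of Theorem 3.3.** Write $\delta=\delta(X)$, and put
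$$
m_4=\sum_i\|X_i\|^4,\qquad t_i=\frac{\varepsilon\|X_i\|}{\sqrt{m_4}},\qquad b=\frac{\varepsilon^2\delta}{\sqrt{m_4}} .
$$
By Lemma A.4, $b\le C\varepsilon^2/r(X)^2$, so we may assume that $b$ is below any fixed constant. Also
$$
\sum_it_i^4=b^2/\delta^2,\qquad\max_it_i^2\le b/\delta\le b. \tag{A.8}
$$

For independent uniform signs $\omega_i$, let $a_i=t_i\omega_i$ and $Y_i=(1+a_i)X_i$. By (A.1), $\operatorname{dist}(X,Y)=\varepsilon$. The entries, row sums and nonzero eigenvalues of $P$ change by factors between $(1-\sqrt b)^2$ and $(1+\sqrt b)^2$. For small $b$, therefore, $Y$ is a valid latent position matrix in $\mathcal X(\gamma/2)$ with $\delta(Y)\ge\delta/2$.

Let $\Lambda$ be the likelihood ratio of the mixture over $\omega$ with respect to the law at $(X,X)$. Put $o_{ij}=P_{ij}/(1-P_{ij})\le P_{ij}/\gamma$. For a Bernoulli($p$) variable, the likelihood ratios of $p+x$ and $p+x'$ have expected product $1+xx'/(p(1-p))$. With primes denoting an independent copy, it follows that
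$$
\mathbb E_{X,X}\Lambda^2\le\mathbb E\exp\Big(\sum_{i<j}o_{ij}(a_i+a_j+a_ia_j)(a_i'+a_j'+a_i'a_j')\Big).
$$
We expand the exponent into four terms and bound them using (A.8).

- The product of the linear parts is $\omega^\top\Xi\omega'$, where $\Xi_{ii}=t_i^2\sum_{j\ne i}o_{ij}$ and $\Xi_{ij}=t_it_jo_{ij}$ for $i\ne j$. Since $\|P\|_F^2\le d\delta^2$, we have $\|\Xi\|_F^2\le(1+d)b^2/\gamma^2$.
- One mixed term is $\sum_i\omega_it_i\sum_{j\ne i}o_{ij}a_i'a_j'$. Given $\omega'$, it is linear in $\omega$, with coefficients bounded by $t_i^2\sqrt{b\delta}/\gamma$. Their squares sum to at most $b^3/(\gamma^2\delta)$. The other mixed term is symmetric.
- The product of the quadratic parts is at most $\sum_{i<j}o_{ij}t_i^2t_j^2\le b^2/(\gamma\delta)$ in absolute value.

Apply Hölder's inequality with exponent $3$ to the first three terms. Lemma A.5 and $\cosh x\le e^{x^2/2}$ then give $\mathbb E_{X,X}\Lambda^2\le e^{Cb^2}$. By the Cauchy–Schwarz inequality, the average over $\omega$ of $\mathbb E_{X,Y}\phi-\mathbb E_{X,X}\phi$ is at most $(e^{Cb^2}-1)^{1/2}\le Cb$. Some $\omega$ satisfies the same bound. ∎

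**Proof of Theorem 3.4.** By (2.1), $\mathbb P(S>q)\le\alpha-\alpha/n$ under $H_0$. The level follows from Theorem 3.1 and a union bound.

*(i)* By passing to subsequences, we may assume that $\operatorname{dist}(X_n,Y_n)$ is bounded or tends to infinity. In the first case Lemma A.6 gives $\mathbb P(S>q)\to\Phi(s-z_\alpha)$. In the second, note that $\mathcal H_n(\kappa)\subset\mathcal X(\kappa)$ and $\rho/\delta\le1/(\kappa n)$. Theorem 3.1 at level $\alpha/n$ then gives power tending to one.

*(ii) The prior.* Write $X=X_n$ and $\sigma=\sigma(X)$. Let $\mathbf J$ be block diagonal with blocks $J_i$, and let $O$ be a block-diagonal orthogonal matrix for which $O^\top\mathbf JO$ is diagonal. Let $\operatorname{vec}$ stack the rows of a matrix. For $\omega$ uniform on $\{\pm1\}^{nd}$, define
$$
\operatorname{vec}H=t\,\mathbf J^{-1}O\omega,\qquad t^2=2s/\sigma,\qquad X^\pm=X\pm H .
$$
For every $\omega$ we have $4\|H\|_F^2=4t^2\operatorname{tr}\mathbf J^{-2}=s\sigma$ and $\max_i\|H_i\|=O(n^{-3/4})=o(\sqrt\theta)$. So $X^\pm\in\mathcal H_n(\kappa)$ for large $n$, and $\sigma(X^+)/\sigma\to1$, uniformly in $\omega$.

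Let $H_1$ be the projection of $H$ onto $\{X\Omega:\Omega^\top=-\Omega\}$, and put $H_0=H-H_1$. This space has dimension less than $d^2$, so
$$
\mathbb E\|H_1\|_F^2\le d^2t^2\|\mathbf J^{-2}\|=O(n^{-3/2}).
$$
Call $\omega$ *good* if $\|H_1\|_F^2\le1/n$. This has probability tending to one.

The matrix $(X+H_0)^\top(X-H_0)=X^\top X-H_0^\top H_0$ is symmetric and positive definite. Hence $\operatorname{dist}(X+H_0,X-H_0)=2\|H_0\|_F$. By the triangle inequality, $\operatorname{dist}(X^+,X^-)^2/\sigma\to s$ uniformly over good $\omega$.

Let $\mathbb P_0$ be the law at $(X,X)$ and $\mathbb P_1$ the mixture over $\omega$ of the laws at $(X^+,X^-)$. Include in both the auxiliary randomness of Algorithm 2. Lemma A.6 applies along every sequence of good $\omega$, so
$$
S/\sigma\Rightarrow N(0,1)\text{ under }\mathbb P_0,\qquad S/\sigma\Rightarrow N(s,1)\text{ under }\mathbb P_1. \tag{A.9}
$$

*The second moment.* Let $\Lambda=d\mathbb P_1/d\mathbb P_0$. The edge probabilities of $X^\pm$ are $P_{ij}\pm a_{ij}+b_{ij}$, where $a_{ij}=H_i^\top X_j+X_i^\top H_j$ and $b_{ij}=H_i^\top H_j$. We compute as in the previous proof. The mixed terms cancel between the two graphs, so
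$$
\mathbb E_0\Lambda^2\le\mathbb E\exp\Big(2\sum_{i<j}\frac{a_{ij}a_{ij}'+b_{ij}b_{ij}'}{v_{ij}}\Big).
$$
The terms $b_{ij}b_{ij}'$ contribute $O(1/(n\theta))=o(1)$, uniformly. Moreover,
$$
\sum_{i<j}\frac{a_{ij}a_{ij}'}{v_{ij}}=(\operatorname{vec}H)^\top(\mathbf J+\mathbf N)\operatorname{vec}H',
$$
where $\mathbf N$ has off-diagonal blocks $X_jX_i^\top/v_{ij}$ and diagonal blocks $-X_iX_i^\top/v_{ii}$. Thus $\|\mathbf N\|_F=O(n)$. The exponent is $\omega^\top\Xi\omega'+o(1)$, with
$$
\Xi=2t^2O^\top\mathbf J^{-1}O+2t^2O^\top\mathbf J^{-1}\mathbf N\mathbf J^{-1}O .
$$
The first summand has spectral norm $O(n^{-1/2})$ and squared Frobenius norm $t^4\sigma^2/2=2s^2$. The second has Frobenius norm $O(n^{-1/2})$. Lemma A.5 gives
$$
\limsup\mathbb E_0\Lambda^2\le e^{s^2}. \tag{A.10}
$$

*The power bound.* Let $\zeta\sim N(0,1)$, $f(x)=e^{sx-s^2/2}$, and $g=\min\{f,m\}$ for a constant $m>0$. By (A.9) and (A.10),
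$$
\limsup\mathbb E_0\big(\Lambda-g(S/\sigma)\big)^2\le e^{s^2}-2\mathbb Eg(\zeta+s)+\mathbb Eg(\zeta)^2=\mathbb E\big(f(\zeta)-g(\zeta)\big)^2 .
$$
The right side tends to zero as $m\to\infty$. Since $0\le\phi_n\le1$,
$$
\mathbb E_0[\phi_n\,g(S/\sigma)]\le g(z_\alpha)\,\mathbb E_0\phi_n+\mathbb E_0\big(g(S/\sigma)-g(z_\alpha)\big)_+ .
$$
As $g$ is nondecreasing, the upper limit of this bound is at most $\mathbb E[g(\zeta)\mathbf 1\{\zeta>z_\alpha\}]\le\Phi(s-z_\alpha)$. Letting $m\to\infty$ gives $\limsup\mathbb E_1\phi_n\le\Phi(s-z_\alpha)$. For each $n$, choose the good $\omega$ at which $\phi_n$ has least power. The resulting $X_n^\pm$ have the required properties. ∎

**Proof of Theorem 4.1.** Write $\delta=\delta(X)$, and put
$$
t=\varepsilon/\|X\|_F\le\varepsilon/\sqrt{\gamma\delta},\qquad p_0=\sqrt{1-\gamma},\qquad p_1=(1-t)p_0 .
$$
For $a\in\{0,1\}^n$, let $X^a_i=(p_{a_i}/p_0)X_i$. For small $c$, every $X^a$ lies in $\mathcal X(\gamma/2)$. Each is within distance $\varepsilon$ of $X$. By (A.1), $\operatorname{dist}(X^a,X^{\mathbf 1-a})=\varepsilon$.

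We generate $\mathrm{RDPG}(X^a)$ in two stages. First draw $G\sim\mathrm{Bernoulli}(P/p_0^2)$. Then, independently for each vertex $i$, draw a vector $(U_{ij})_{j:G_{ij}=1}$ of independent Bernoulli($p_{a_i}$) variables. Denote the law of this vector by $\mu_{i,a_i}$. Keep the edge $\{i,j\}$ of $G$ if $U_{ij}=U_{ji}=1$. The edges kept are independent, with probabilities $P_{ij}p_{a_i}p_{a_j}/p_0^2$, as required.

Let $\mathcal E$ be the event that all degrees of $G$ are at most $12\delta$. The expected degrees are at most $2\delta$, so $\mathbb P(\mathcal E^c)\le n2^{-12\delta}\le1/n$. On $\mathcal E$, the Kullback–Leibler divergence of $\mu_{i,1}$ from $\mu_{i,0}$ is at most $C\delta t^2\le C\varepsilon^2$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. Hence there are probability laws $\nu_i,\nu_{i,0},\nu_{i,1}$ with
$$
\mu_{i,x}=\tfrac12(\nu_i+\nu_{i,x}),\qquad x\in\{0,1\}.
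$$
For $x,y\in\{0,1\}$ define
$$
m^i_{xy}=\tfrac12(\nu_{i,x}\otimes\nu_i+\nu_i\otimes\nu_{i,y}).
$$
This is a coupling of $\mu_{i,x}$ and $\mu_{i,y}$, and it satisfies
$$
m^i_{00}+m^i_{11}=m^i_{01}+m^i_{10}. \tag{A.11}
$$

For $a,b\in\{0,1\}^n$, couple $\mathrm{RDPG}(X^a)$ and $\mathrm{RDPG}(X^b)$ as follows. Use the same $G$ for both graphs. Independently for each $i$, draw the two vectors at $i$ from $m^i_{a_ib_i}$ on $\mathcal E$, and from $\mu_{i,a_i}\otimes\mu_{i,b_i}$ otherwise. Both graphs then have the correct marginal laws.

Now take $a$ uniform. Form a null mixture with $b=a$ and an alternative mixture with $b=\mathbf 1-a$. Given $G\in\mathcal E$, the laws of the vectors under the two mixtures are products over vertices, and their factors agree by (A.11). The mixtures are therefore within total variation distance $1/n$. Let $\mathbb P_0$ be the null component with the largest rejection probability, and let $\mathbb P_1$ be the alternative component with the smallest. Then $\mathbb E_1\phi\le\mathbb E_0\phi+1/n$. ∎
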